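# Learning languages from positive data and queries to a teacher of limited computing power

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning r.e. languages from positive data and finitely many subset, superset and equivalence queries is studied when the teacher has to compute the answers. The teacher is given an arbitrary grammar for the target language and an oracle $A$. The oracles that make such a teacher useful are determined exactly. For **Ex**- and **Bc**-learning, queries add nothing if and only if $A$ is recursive or has the degree of a 1-generic set below the halting problem $K$. For every other oracle, one yes/no query of any of the three types helps, and $n$ subset or superset queries can do what no team of fewer than $2^n$ learners can. For $\mathbf{Bc}^*$-learning, queries add nothing if and only if $K\not\le_T A$ and $A'\le_T K'$. The teacher can achieve more than learners from text of unlimited power exactly when $K\le_T A$, and can always replace an unrestricted teacher exactly when $K'\le_T A$.

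## 1. Introduction

In Gold's model [10], a learner reads all the elements of a language and has to converge to a grammar for it. In Angluin's model [2], a learner puts questions to a teacher. Jain and Kinber [12] joined the two: their learner reads a text and may also ask finitely many subset, superset or equivalence queries. They showed that each additional query of each type increases learning power. This holds even for superset queries, whose counterexamples appear in the text anyway.

The teacher in [12] always knows the answer. A footnote there observes that this requires solving undecidable problems, although the problems are solvable in many particular examples. This suggests a question: *how much must a teacher be able to compute in order to be of any use?*

The question depends on how the teacher knows the language. A description tailored to the class could simply have the answers written into it. We therefore give the teacher the same kind of knowledge that a successful learner ends up with, namely some grammar for the language. An *$A$-teacher* is an algorithm with oracle $A$ which answers correctly whichever grammar it holds. It only has to handle languages in the class being learned, and only the queries that the learner actually asks. Thus the undecidability of inclusion does not settle the question.

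We obtain the following answers.

- For $\mathbf{Ex}^a$-learning, and for **Bc**-learning with a bounded number of errors, $A$-teachers are useless iff $A$ is recursive or has the degree of a 1-generic set below $K$ (Theorem 18).
- For $\mathbf{Bc}^*$-learning, they are useless iff $K\not\le_T A$ and $A'\le_T K'$ (Theorem 24).
- They can teach a class that no learner of any power identifies from text iff $K\le_T A$ (Corollary 20).
- They can always replace the teacher of [12] iff $K'\le_T A$ (Theorem 23).

Two earlier results are closest to ours, and we use both. Hoyrup and Rojas [11] proved that a property which can be decided from any grammar can also be decided from an enumeration together with an upper bound on a grammar. The uselessness of recursive teachers is a short step from their lemma. Slaman and Solovay [17] (see also [7]) characterized the oracles that do not help when given to the *learner*, and their condition is the one in Theorem 18.

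That the same condition should govern teachers is not evident. A learner with an oracle $A\le_T K$ gains nothing unless it consults the oracle infinitely often [9]. A teacher answering one query consults it finitely often and passes on a single bit. Our main construction shows that this bit is enough.

Among other related work, Stephan [19] combines queries with oracles, but gives the oracle to the learner. Angluin and Kriķis [3] study algorithmic teachers in a model where the learner does not know its own programming system.

Sections 2 and 3 contain the definitions. Section 4 shows when teachers can be eliminated. Section 5 contains the main construction, which gives hierarchies for subset and superset queries for every useful oracle. It also shows that the simulation of $n$ queries by $2^n$ learners, noted in [12], is optimal. Section 6 treats the thresholds $K$ and $K'$, as well as indexed families. Section 7 treats $\mathbf{Bc}^*$.

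## 2. Notation and preliminaries

We follow [16] for recursion theory and [12,14] for learning. $N$ is the set of natural numbers. Tuples, finite sets and finite sequences are identified with their codes. $\varphi_0,\varphi_1,\ldots$ is an acceptable numbering, $W_e$ is the domain of $\varphi_e$, and $W_{e,s}$ is its finite part enumerated in $s$ steps. We call $e$ a *grammar* for $W_e$. The halting problem is $K$, and $A'$ is the jump of $A$. We write $L=^aL'$ if the two sets differ in at most $a$ elements, where $*$ means finitely many. Let $\mathrm{CYL}_n=\{\langle n,x\rangle\mid x\in N\}$, and let **FINITE** be the class of finite languages.

A *text* for $L$ is an infinite sequence over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. For any sequence or function $f$, its initial segment of length $n$ is $f[n]$. Between sequences, $\subseteq$ and $\subset$ denote the initial segment relations, and juxtaposition denotes concatenation. The empty sequence is $\Lambda$. Learning machines are total.

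**Definition 1** ([5,10])**.** Suppose $a\in N\cup\{*\}$ and $T$ is a text for $L$.

(a) $\mathbf M$ $\mathbf{Bc}^a$*-identifies* $T$ iff $W_{\mathbf M(T[n])}=^aL$ for almost all $n$.

(b) $\mathbf M$ $\mathbf{Ex}^a$*-identifies* $T$ iff, in addition, the sequence $\mathbf M(T[n])$ converges.

(c) For $\mathbf I\in\{\mathbf{Ex}^a,\mathbf{Bc}^a\}$, a class $\mathcal L$ of r.e. languages is in $\mathbf{TxtI}$ iff some recursive machine $\mathbf I$-identifies all texts for members of $\mathcal L$. Allowing $X$-recursive machines gives $\mathbf{TxtI}[X]$.

Throughout, $\mathbf I$ ranges over these criteria. A superscript $0$ on **Ex** or **Bc** is dropped.

**Proposition 2** ([4,14])**.** *Let $P$ be any mapping on finite sequences.*

(a) *If $P$ converges on every text for $L$, there is a $\sigma$ with content in $L$ such that $P(\tau)=P(\sigma)$ for all $\tau\supseteq\sigma$ with content in $L$.*

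(b) *If $P$ $\mathbf{Bc}^*$-identifies every text for $L$, there is a $\sigma$ with content in $L$ such that $W_{P(\tau)}=^*L$ for all $\tau\supseteq\sigma$ with content in $L$.*

**Definition 3.** A set $G$ is *1-generic* iff, for every r.e. set $U$ of binary strings, some initial segment of $G$ is in $U$ or has no extension in $U$. A set $A$ is *trivial* iff it is recursive or $A\equiv_T G$ for some 1-generic $G\le_T K$.

A 1-generic set computes no nonrecursive r.e. set [15]. Hence trivial sets do not compute $K$, and every nonrecursive r.e. set is nontrivial.

**Theorem 4** (Slaman and Solovay [17])**.** *If $A$ is nontrivial, there are a class $\mathcal S$ of total recursive functions and an $A$-recursive machine $\mathbf H$ such that, for every $g\in\mathcal S$, the sequence $\mathbf H(g[x])$ converges to a program for $g$, while no recursive machine has this property.*

## 3. Learning with a teacher of limited power

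**Definition 5** (Based on [12])**.** On each initial segment of a text for $L$, a learner may ask one query before making its conjecture. The query is "$W_j\subseteq L$?", "$W_j\supseteq L$?" or "$W_j=L$?". The *reply* consists of the *answer*, yes or no, and possibly a counterexample.

$\mathbf{SubQ}^b\mathbf I$, $\mathbf{SupQ}^b\mathbf I$ and $\mathbf{EquQ}^b\mathbf I$ consist of the classes that can be $\mathbf I$-identified with at most $b$ queries of the respective type on each text (finitely many if $b=*$). Here each "no" comes with an arbitrary counterexample. The prefix **L** indicates least counterexamples, and the prefix **Res** (restricted queries) indicates none. In $\mathbf Q^b\mathbf I$ the three types may be mixed, and least counterexamples are given.

We let $QS$ range over these ten query modes. A *position* is a finite sequence of data at which the learner asks a query, together with the replies received earlier. It is *correct for* $L$ iff the data belong to $L$ and the replies are valid for $L$ in the given mode.

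**Definition 6.** An *$A$-teacher* for a learner $\mathbf M$ and a class $\mathcal L$ is a partial $A$-recursive function $\theta$ with the following property. Whenever $W_e\in\mathcal L$ and $h$ is a position of $\mathbf M$ that is correct for $W_e$, the value $\theta(e,h)$ is defined and is the right answer to the query at $h$.

We write $\mathcal L\in QS^b_A\mathbf I$ iff some learner witnessing $\mathcal L\in QS^b\mathbf I$ has an $A$-teacher.

The learner itself has no oracle. The teacher computes only the answers, and counterexamples are supplied for free. The teacher does not get to choose them, since it could otherwise write its grammar into one (compare the discussion of outright coding in [3]).

We have
$$\mathbf{TxtI}\subseteq\mathbf{ResSubQ}^b_A\mathbf I\subseteq\mathbf{SubQ}^b_A\mathbf I\subseteq\mathbf{LSubQ}^b_A\mathbf I\subseteq\mathbf Q^*_A\mathbf I,$$
and likewise for the other types. We therefore prove negative results for $\mathbf Q^*_A$ and positive results for restricted queries.

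## 4. Teachers that can be eliminated

For recursive $A$, the next lemma is a form of [11, Lemma 3.1]. To cover other oracles we only replace the recursion theorem by the familiar argument using $K$.

**Lemma 7** (Based on [11])**.** *Suppose $K\not\le_T A$ and $\theta$ is partial $A$-recursive. There is an $A$-r.e. set $C$ of tuples $(k,h,w,D)$, with $D$ a finite set, such that the following hold whenever $L$ is r.e. and $\theta(e,h)=v$ for all grammars $e$ for $L$.*

(a) *For every $k$ there is a $D\subseteq L$ with $(k,h,v,D)\in C$.*

(b) *If $L$ has a grammar $\le k$, $D\subseteq L$ and $(k,h,w,D)\in C$, then $w=v$.*

**Proof.** Let $p$ be a recursive function with
$$W_{p(a,b,n)}=\begin{cases}W_a,&\text{if } n\notin K;\\ W_{a,s}\cup W_b,&\text{if } n \text{ enters } K \text{ at step } s.\end{cases}$$
Put $(k,h,w,W_{a,s})$ into $C$ whenever some $n$ enters $K$ at step $s$ and $\theta(p(a,b,n),h)=w$ for all $b\le k$.

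(a) Let $W_a=L$. The set $\{n\mid(\forall b\le k)[\theta(p(a,b,n),h)=v]\}$ is $A$-r.e. and contains $\overline K$. As $\overline K$ is not $A$-r.e., this set contains some $n\in K$. That $n$ provides the required tuple.

(b) Let $a,n,s$ be responsible for the tuple, and let $W_b=L$ with $b\le k$. Then $W_{p(a,b,n)}=D\cup L=L$. Hence $w=\theta(p(a,b,n),h)=v$. □

**Definition 8.** The answers to $\mathbf M$ on $\mathcal L$ are *$X$-approximable* iff there is a total $X$-recursive $P$ as follows. For every $L\in\mathcal L$, every position $h$ correct for $L$, and every text $T$ for $L$, the sequence $P(h,T[n])$ converges to the right answer at $h$.

**Lemma 9.** *Suppose $\mathbf M$ witnesses $\mathcal L\in\mathbf Q^*\mathbf I$.*

(a) *If $\mathbf M$ has an $A$-teacher and $K\not\le_T A$, then the answers are $A$-approximable.*

(b) *If the answers are $X$-approximable, then $\mathcal L\in\mathbf{TxtI}[X]$.*

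**Proof.** (a) To compute $P(h,\sigma)$, enumerate the set $C$ of Lemma 7 for $|\sigma|$ steps. Among the tuples $(k,h,w,D)$ found with $D\subseteq\mathrm{content}(\sigma)$, take one with the largest $k$ and output $w$. If there is none, output "yes". On a text for $L$, the chosen $k$ tends to infinity by Lemma 7(a). So the output is eventually right by Lemma 7(b).

(b) On input $T[n]$, run $\mathbf M$ on $T[n]$ from the beginning and output its last conjecture. At a position $h$ with a query about $W_j$, answer $P(h,T[n])$. If a counterexample is needed, give the least one obtained by using $W_{j,n}$ for $W_j$ and $\mathrm{content}(T[n])$ for $L$, or $0$ if there is none.

Suppose the first $i$ replies are right for all large $n$. If the true run has an $(i+1)$-th position, the simulation reaches it for all large $n$, and the reply given there converges to the true reply. The true run has finitely many positions. Hence, for almost all $n$, the output is the true conjecture of $\mathbf M$ on $T[n]$. □

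The two parts together give the following.

**Theorem 10.** *If $K\not\le_T A$, then $\mathbf Q^*_A\mathbf I\subseteq\mathbf{TxtI}[A]$. In particular, $\mathbf Q^*_\emptyset\mathbf I=\mathbf{TxtI}$.*

If the teacher computes the whole reply, the number of queries need not be finite. The next theorem thus also covers the restricted and least-counterexample versions of the model of [13], in which every conjecture is tested.

**Theorem 11.** *Suppose $K\not\le_T A$, and $\mathbf M$ $\mathbf I$-identifies $\mathcal L$ using possibly infinitely many queries, either restricted or with least counterexamples. Suppose a partial $A$-recursive $\theta(e,h)$ gives the entire reply whenever $W_e\in\mathcal L$ and $h$ is correct for $W_e$. Then $\mathcal L\in\mathbf{TxtI}[A]$.*

**Proof.** Let $T$ be a text for $L\in\mathcal L$, and let $C$ be as in Lemma 7. Process $k$ simulates $\mathbf M$ on $T[k]$. At a position $h$, it searches for $(k,h,w,D)\in C$ with $D\subseteq\mathrm{content}(T)$ and uses $w$ as the reply. If $L$ has a grammar $\le k$, then by induction every search succeeds and every reply is right. Such a process halts with the true conjecture of $\mathbf M$ on $T[k]$.

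The new learner dovetails all the processes while reading $T$. It outputs the result of the highest-numbered process that has halted, or $0$ if none has. The number of this process tends to infinity, so the learner $\mathbf I$-identifies $T$. □

For trivial $A$, the oracle in Theorem 10 can be removed. The use of genericity follows the treatment of learners with oracles in [7].

**Theorem 12.** *If $A$ is trivial, then $\mathbf Q^*_A\mathbf I=\mathbf{TxtI}$.*

**Proof.** By Theorem 10 we may assume $A\equiv_T G\le_T K$ with $G$ 1-generic. Suppose $\mathbf M$ has an $A$-teacher for $\mathcal L$. Lemma 9(a) gives an approximation $P=\Phi^G$, where $\Phi$ is an oracle machine. Fix $L\in\mathcal L$ and a position $h$ correct for $L$. Call $(\sigma,\gamma,v)$ a *certificate* iff

(i) $\mathrm{content}(\sigma)\subseteq L$ and $\gamma$ is an initial segment of $G$; and

(ii) there are no $\gamma'\supseteq\gamma$ and $\tau\supseteq\sigma$, with $\mathrm{content}(\tau)\subseteq L$, such that $\Phi^{\gamma'}(h,\tau)$ halts with a value other than $v$.

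For a certificate, $P(h,\cdot)$ converges to $v$ on the texts for $L$ that extend $\sigma$. So $v$ is the right answer.

To see that a certificate exists, take $\sigma$ from Proposition 2(a) for $P(h,\cdot)$, and let $v=P(h,\sigma)$. Let $U$ be the set of strings $\gamma'$ such that $\Phi^{\gamma'}(h,\tau)$ halts with a value other than $v$ for some $\tau\supseteq\sigma$ with content in $L$. Then $U$ is r.e. and contains no initial segment of $G$. By genericity, some initial segment $\gamma$ of $G$ has no extension in $U$.

Since $G\le_T K$, conditions (i) and (ii) can be decided in the limit, uniformly from $h$ and a text for $L$. So a recursive machine finds the least certificate in the limit. The answers are therefore $\emptyset$-approximable, and Lemma 9(b) applies. □

## 5. Hierarchies for every nontrivial oracle

We first extract from Theorem 4 the only property of nontrivial sets that we need.

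**Lemma 13.** *Suppose $A$ is nontrivial. There is a nonempty $A$-recursive set $B$ of finite sequences of numbers with the following property. Call a total function bad if it has an initial segment in $B$, and good otherwise. Then every $\Pi^0_2$ class that contains all bad recursive functions also contains a good recursive function.*

**Proof.** Take $\mathcal S$ and $\mathbf H$ from Theorem 4, and let
$$B=\{\langle u,p\rangle\rho\mid |\rho|\ge u\text{ and }\mathbf H(\rho)\ne p\}.$$
Thus $\langle u,p\rangle g$ is good iff $\mathbf H(g[x])=p$ for all $x\ge u$.

If the lemma fails for $B$, there is a recursive predicate $R$ such that a recursive $f$ is good iff $(\exists w)(\forall x)R(w,f[x])$. Given $g\in\mathcal S$, search in the limit for the least triple $(u,p,w)$ such that $R(w,(\langle u,p\rangle g)[x])$ holds for all $x$. Such a triple exists, and its $p$ is the limit of $\mathbf H$ on $g$. So a recursive machine converges to a program for every $g\in\mathcal S$, contradicting Theorem 4. □

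Say that a machine identifies a text *with bounded errors* iff it $\mathbf{Bc}^t$-identifies the text for some $t\in N$. Every criterion $\mathbf I\ne\mathbf{Bc}^*$ implies this. A *team* [18] is a finite set of recursive machines that ask no queries. It *covers* $\mathcal L$ iff each text for a member of $\mathcal L$ is identified with bounded errors by some machine in the team.

**Theorem 14.** *Suppose $A$ is nontrivial and $n\ge1$. There is a class $\mathcal L$ such that*

(a) $\mathcal L\in\mathbf{ResSubQ}^n_A\mathbf{Ex}\cap\mathbf{ResSupQ}^n_A\mathbf{Ex}$, *and if $n=1$, also* $\mathcal L\in\mathbf{ResEquQ}^1_A\mathbf{Ex}$;

(b) *every team covering $\mathcal L$ has at least $2^n$ members.*

**Proof.** Let $m=2^n$, and let $B$ be as in Lemma 13. Regard each number as a *symbol* $\langle i,\eta,r\rangle$, where $\eta$ is a finite sequence. The symbol has *rank* $i$ and *label* $r$, and it is *bad* iff $\eta\in B$. We attach two quantities to a finite sequence $\rho$ of symbols.

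A *piece* of $\rho$ is a nonempty interval $[x,x')$ in its domain on which $\varphi_r$ is defined and agrees with $\rho$, where $r$ is the label of $\rho(x)$. Let $\mathrm{cost}(\rho)$ be the least number of pieces that partition the domain of $\rho$, or $\infty$ if there is no such partition. Then $\mathrm{cost}(\Lambda)=0$, cost does not decrease under extension, and the relation $\mathrm{cost}(\rho)\le i$ is r.e. For total $g$, let $\mathrm{cost}(g)=\sup_x\mathrm{cost}(g[x])$.

Let $\lambda(\rho)$ be the largest $d\ge0$ such that, for each $i$ with $1\le i\le d$, the sequence $\rho$ has a symbol of rank $i$ and the last such symbol is bad. The function $\lambda$ is $A$-recursive.

For total $g$, let
$$L_g=\{\langle0,\rho,y\rangle\mid\rho\subset g,\ y\in N\}\cup\{\langle1,\rho,y\rangle\mid\rho\not\subset g\text{ or }y\in K\}.$$
Any enumeration of $L_g$ uniformly computes $g$. Conversely, using pauses, fix texts $T_g$ for $L_g$ such that $T_g[x]$ is computed uniformly from $g[x]$. Write $\sigma_\rho$ for the segment computed from $\rho$. Let
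$$\mathcal L=\{L_g\mid g\text{ is total recursive},\ \mathrm{cost}(g)\le m,\text{ and }\lambda(g[e])=\mathrm{cost}(g)\text{ for every grammar }e\text{ for }L_g\}.$$

Intuitively, the cost is what the learner needs and can ask about, whereas $\lambda$ is what the teacher can compute. The class contains the languages on which the two agree. The idea of letting the size of a grammar determine how far to look goes back to Friedberg [8], as presented in [11]. The difficulty is to show that $\mathcal L$ is still rich enough for (b).

**Claim 15.** *Part* (a) *holds.*

**Proof.** Suppose first that $d=\mathrm{cost}(g)$ is known. The set $X=\{x\mid\mathrm{cost}(g[x])\le d-1\}$ is finite and r.e. in $g$. For $x\in X$, let $\psi_x$ equal $g$ below $x$ and equal $\varphi_r$ from $x$ on, where $r$ is the label of $g(x)$. For all large $y$, the last piece in an optimal partition of $g[y]$ starts in $X$. As $X$ is finite, $\psi_x=g$ for some $x\in X$.

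In the limit, the learner finds the set of those $x\in X$ for which $\psi_x$ has no convergent disagreement with $g$. The program that dovetails these $\psi_x$ and returns the first value found computes $g$. (This is the usual amalgamation; see [6].) It yields a grammar for $L_g$.

It remains to find $d$. Take a recursive $q$ such that $q(i,\rho)\in K$ iff $\mathrm{cost}(\rho)\le i$. Each of the following is equivalent to $\mathrm{cost}(g)\le i$:
$$\{\langle1,\rho,q(i,\rho)\rangle\mid\rho\text{ arbitrary}\}\subseteq L_g,$$
$$\{\langle0,\rho,y\rangle\mid\mathrm{cost}(\rho)\le i,\ y\in N\}\cup\{\langle1,\rho,y\rangle\mid\rho,y\text{ arbitrary}\}\supseteq L_g.$$
Both left-hand sides are r.e. Since $1\le d\le2^n$, binary search finds $d$ with $n$ restricted queries of either type.

If $n=1$, the learner may instead wait for the label $r$ of $g(0)$ and ask whether $\bigcup_{\rho\subset\varphi_r}\mathrm{content}(\sigma_\rho)=L_g$. This union is finite if $\varphi_r$ is not total. So the answer is yes iff $\varphi_r=g$, that is, iff $d=1$.

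In each case the answers are determined by $d$. A teacher holding a grammar $e$ computes $g[e]$ and then $d=\lambda(g[e])$. □

Now fix a team covering $\mathcal L$. Say that $\rho$ *catches* a member $\mathbf M$ *at* $s$ iff there is a $\beta\subseteq\rho$, with $|\beta|\ge s$, such that $W_{\mathbf M(\sigma_\beta)}$ has at least $s$ elements $\langle0,\rho',y\rangle$ in which $\rho'$ is incomparable with $\rho$. This relation is r.e. It is preserved when $\rho$ is extended or $s$ is decreased. If $\mathbf M$ is caught at every $s$ by some initial segment of $g$, then $\mathbf M$ does not identify $T_g$ with bounded errors.

**Claim 16.** *Suppose $1\le d\le m$, $\mathrm{cost}(\alpha)=d-1$, $\lambda(\alpha)\ge d-1$, $\eta\in B$ and $s\in N$. There are a label $r$ and a finite sequence $\gamma$ of symbols of rank $>d$ such that $\alpha\langle d,\eta,r\rangle\gamma$ catches at least $m-d+1$ members at $s$.*

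**Proof.** We use downward induction on $d$. Fix $r_0$ such that, for all $r\ge r_0$:

(I) no label $p$ occurring in $\alpha$ satisfies $\varphi_p(|\alpha|)=\langle d,\eta,r\rangle$;

(II) no language $L_g$ with $g\supset\alpha\langle d,\eta,r\rangle$ has a grammar $\le|\alpha|+1$.

Each label in (I) and each grammar in (II) excludes at most one $r$, so $r_0$ exists. It need not be found effectively. By (I), no piece that starts inside $\alpha$ can contain the next symbol. So, for $r\ge r_0$, every extension of $\alpha\langle d,\eta,r\rangle$ has cost at least $d$.

For a total function $f$ and a number $r$, let $\rho_0=\alpha\langle d,\eta,r\rangle$ and go to stage 0.

> **Stage $u$**
>
> 1. By a fixed dovetailing, search for $x$, $r'$ and a finite sequence $\gamma'$ of symbols of rank $>d+1$ such that $\rho_u\langle d+1,f[x],r'\rangle\gamma'$ catches at least $m-d$ members at $u$.
> 2. If such a sequence is found, call it $\rho_{u+1}$ and go to stage $u+1$.
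>
> **End stage $u$**

All symbols after $\rho_0$ have rank $>d$. Hence $\lambda(\rho_u)\ge d$ whenever $\rho_u$ is defined.

Let $\mathcal P$ be the class of all $f$ satisfying the following: for all $r\ge r_0$ and all $u$, if $\rho_u$ is defined and $\mathrm{cost}(\rho_u)\le d$, then $\rho_{u+1}$ is defined. Both the hypothesis and the conclusion are r.e. in $f$, and neither involves $A$. So $\mathcal P$ is $\Pi^0_2$.

*Every bad $f$ is in $\mathcal P$.* If $d=m$, the search always succeeds. Suppose $d<m$, $r\ge r_0$ and $\mathrm{cost}(\rho_u)\le d$. Then $\mathrm{cost}(\rho_u)=d$ and $\lambda(\rho_u)\ge d$. Choose $x$ with $f[x]\in B$. The claim for $d+1$, applied to $\rho_u$, $f[x]$ and $u$, shows that the search succeeds.

By Lemma 13, $\mathcal P$ therefore contains a good recursive $f$. Fix this $f$. By the recursion theorem, which provides arbitrarily large fixed points, there is an $r\ge r_0$ with $\varphi_r=\bigcup_u\rho_u$. For this $r$, the part of any $\rho_u$ beyond $\alpha$ is a single piece, so $\mathrm{cost}(\rho_u)\le d$. As $f\in\mathcal P$, induction shows that every stage ends. Thus $g=\varphi_r$ is total and $\mathrm{cost}(g)=d$.

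*The language $L_g$ is in $\mathcal L$.* Let $e$ be a grammar for it. By (II), $e\ge|\alpha|+2$. So $g[e]$ extends $\rho_0$ by symbols of rank $>d$, the first of which has rank $d+1$. Every symbol of rank $d+1$ beyond $\alpha$ carries an initial segment of the good function $f$, and so is not bad. Hence $\lambda(g[e])=d$, as required.

The team is finite, so some fixed set $Z$ of $m-d$ members is caught by $\rho_{u+1}$ at $u$ for infinitely many $u$. No member of $Z$ identifies $T_g$ with bounded errors. Hence some member $\mathbf M\notin Z$ does.

Choose $\beta$ with $\rho_0\subseteq\beta\subset g$ and $|\beta|\ge s$, so long that $\beta$ catches all of $Z$ at $s$ and $W_{\mathbf M(\sigma_\beta)}=^*L_g$. This conjecture contains $\langle0,g[|\beta|+1],y\rangle$ for almost all $y$. Let $z\ne g(|\beta|)$ be a symbol of rank $>d$. Then $\beta z$ has the required form, and it catches $Z\cup\{\mathbf M\}$ at $s$. □

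Apply Claim 16 with $d=1$, $\alpha=\Lambda$ and any $\eta\in B$. It shows that the team has at least $m$ members, which proves (b). □

**Corollary 17.** *Suppose $A$ is nontrivial, $n\in N$ and $\mathbf I\ne\mathbf{Bc}^*$. Then*
$$(\mathbf{ResSubQ}^{n+1}_A\mathbf{Ex}\cap\mathbf{ResSupQ}^{n+1}_A\mathbf{Ex})-\mathbf Q^n\mathbf I\ne\emptyset.$$

**Proof.** As observed in [12, Section 12], a class in $\mathbf Q^n\mathbf I$ is covered by $2^n$ machines. Each machine assumes one sequence of $n$ answers and approximates counterexamples as in Lemma 9(b). Now use Theorem 14 for $n+1$. □

Thus one extra query to any useful teacher can outweigh $n$ queries of mixed types to an unrestricted one. Combining Theorem 12 with the case $n=1$ of Theorem 14 gives our main characterization.

**Theorem 18.** *Suppose $\mathbf I\ne\mathbf{Bc}^*$, $QS$ is any query mode, and $b\ge1$ or $b=*$. Then $QS^b_A\mathbf I=\mathbf{TxtI}$ iff $A$ is trivial.*

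## 6. Teachers that can solve the halting problem

By Theorem 10, a teacher that does not compute $K$ can only make up for the learner's lack of computing power. With $K$, it can also make up for a lack of information. Recall that an *indexed family* is a uniformly recursive sequence of languages.

**Theorem 19.** *There is an indexed family $\mathcal L\in\mathbf{ResSubQ}^1_K\mathbf{Ex}\cap\mathbf{ResEquQ}^1_K\mathbf{Ex}$ that is not in $\mathbf{TxtBc}^*[X]$ for any $X$.*

**Proof.** Let $E$ be the set of even numbers, and let
$$F_{n,j}=\{0,2,\ldots,2n\}\cup\{2(n+1+j)\}.$$
For each $n$, run the following process, with $j=0$ current at the start. Suppose that at step $s$, for the current $j$, the number $2(n+1+j)$ is in $W_{e,s}$ for some unmarked $e\le n$. Then mark one such $e$, *cancel* $j$, and make $j+1$ current.

At most $n+1$ cancellations occur. For the final $j$, the set $F_{n,j}$ has no grammar $e\le n$. Indeed, a marked $W_e$ contains an element outside $F_{n,j}$, and an unmarked $W_e$ misses $2(n+1+j)$.

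Let $\mathcal L$ contain $E$ and one language for each pair $(n,j)$ that ever becomes current. This language is $F_{n,j}\cup\{2s+1\}$ if $j$ is cancelled at step $s$, and $F_{n,j}$ if $j$ is never cancelled. These pairs form an r.e. set and membership is uniformly decidable, so $\mathcal L$ is an indexed family.

The learner asks a subset or equivalence query about $E$. It conjectures $E$ after "yes", and the content seen so far after "no". The teacher says "yes" iff $W_e$ contains $2e$ and $2e+2$ and no odd number. This test is $K$-recursive. It is clearly right for $E$ and for the cancelled languages. If $W_e=F_{n,j}$ with $j$ final, then $e>n$ and only one element of $W_e$ exceeds $2n$, so the test is right again.

Every finite subset of $E$ lies in a finite member of $\mathcal L$ contained in $E$. By Proposition 2(b) applied to $E$, no learner $\mathbf{Bc}^*$-identifies $\mathcal L$ from text. □

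With Theorem 10, this gives the following.

**Corollary 20.** *$\mathbf Q^*_A\mathbf I$ contains a class outside $\bigcup_X\mathbf{TxtI}[X]$ iff $K\le_T A$.*

The same example shows that the form of the teacher's knowledge matters. The subclass of languages without odd numbers is still not learnable from text. On this subclass, a *recursive* teacher holding a decision procedure can answer: it converts the procedure into a grammar $e$ and tests $2e$ and $2e+2$.

The next two theorems use a locking property. With least counterexamples, a language $L$ and a sequence $\sigma$ with content in $L$ determine a unique *run* of the learner.

**Proposition 21.** *Suppose $\mathbf M$ $\mathbf Q^*\mathbf I$-identifies $L$, where $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}^*\}$.*

(a) *There is a $\sigma$ with content in $L$ such that, in the run for $L$, at every $\tau\supset\sigma$ with content in $L$, the learner asks no query and repeats its conjecture on $\sigma$ (for $\mathbf{Ex}$) or conjectures a finite variant of $L$ (for $\mathbf{Bc}^*$).*

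(b) *Let $c$ bound $\mathrm{content}(\sigma)$ and all counterexamples in the run for $L$ on $\sigma$, and let $D=L\cap[0,c]$. If $D\subseteq L'\subseteq L$, then the runs for $L$ and $L'$ on $\sigma$ agree until the first differing yes/no answer, if there is one.*

**Proof.** (a) Otherwise, alternately extend to a violation and append the next entry of a fixed text for $L$. The resulting text has infinitely many violations, so $\mathbf M$ fails on it.

(b) The languages agree on $[0,c]$, so a least counterexample $\le c$ for $L$ is also least for $L'$. □

**Theorem 22.** *Suppose $A\le_T K$. Some indexed family belongs to $\mathbf Q^*_A\mathbf{Ex}-\mathbf{TxtEx}$ iff $A\equiv_T K$.*

**Proof.** One direction follows from Theorem 19. Suppose $A<_TK$ and $(L_i)_{i\in N}$ is an indexed family in $\mathbf Q^*_A\mathbf{Ex}$.

Runs for $L_i$ can be computed from $i$ with oracle $K$, since the teacher is partial $K$-recursive and $K$ finds least counterexamples. Given the run on $\sigma$, the condition in Proposition 21(a) is $\Pi^0_1$. So $K$ computes, from $i$, a sequence $\sigma_i$ and a finite set $D_i$ as in that proposition.

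Suppose $D_i\subseteq L_j\subseteq L_i$. A position that is correct for both languages has the same answer for both. To see this, take $k$ at least as large as a grammar for $L_i$, and apply Lemma 7(a) to $L_j$ and Lemma 7(b) to $L_i$. Hence the two runs on $\sigma_i$ agree. On a text for $L_j$ extending $\sigma_i$, the learner then converges to a grammar for $L_i$. Thus $L_j=L_i$.

Take the union of the recursive approximations to $D_i$ and intersect it with $L_i$. This gives uniformly r.e. finite sets $D_i'\subseteq L_i$ such that no $L_j$ satisfies $D_i'\subseteq L_j\subsetneq L_i$. By Angluin's theorem [1], an indexed family with such sets is in $\mathbf{TxtEx}$. □

The class $\mathbf{FINITE}\cup\{N\}$ is learned with a single restricted subset or equivalence query. Nevertheless, it already demands a teacher of full strength, however the learner is designed.

**Theorem 23.** *The following are equivalent.*

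(a) $K'\le_T A$.

(b) $QS^b_A\mathbf I=QS^b\mathbf I$ *for all $QS$, $b$ and $\mathbf I$.*

(c) $\mathbf{FINITE}\cup\{N\}\in\mathbf Q^*_A\mathbf{Bc}^*$.

**Proof.** Inclusion of r.e. sets is $\Pi^0_2$, so (a) implies (b). Clearly (b) implies (c).

Assume (c), with teacher $\theta$. Take $\sigma$ and $D$ from Proposition 21 for $L=N$. Let $h_1,\ldots,h_k$ be the positions in the run for $N$ on $\sigma$, with answers $v_1,\ldots,v_k$. For a finite $F\supseteq D$, the run on $\sigma$ must have a first differing answer. Otherwise the learner would conjecture cofinite sets almost always on a text for $F$ extending $\sigma$.

Given $x$, compute a grammar $e$ for $D\cup\{y\mid y<\mathrm{card}(W_x)\}$. Evaluate $\theta(e,h_1),\theta(e,h_2),\ldots$ in order, stopping at the first $i$ with $\theta(e,h_i)\ne v_i$. By Proposition 21(b), every position used is correct for $W_e$, so all these computations halt. No disagreement is found iff $W_x$ is infinite. Thus $A$ decides a $\Pi^0_2$-complete set, and $K'\le_T A$. □

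## 7. Learning with an unbounded number of errors

Superset queries never help $\mathbf{Bc}^*$-learners [12, Theorem 57]. For the other two types, the useless oracles form a larger class than in Theorem 18.

**Theorem 24.** *If $K\not\le_T A$ and $A'\le_T K'$, then $\mathbf Q^*_A\mathbf{Bc}^*=\mathbf{TxtBc}^*$. For every other $A$,*
$$(\mathbf{ResSubQ}^1_A\mathbf{Ex}\cap\mathbf{ResEquQ}^1_A\mathbf{Ex})-\mathbf{TxtBc}^*\ne\emptyset.$$

**Proof.** Suppose $K\not\le_T A$, $A'\le_T K'$ and $\mathcal L\in\mathbf Q^*_A\mathbf{Bc}^*$. Let $P$ be the $A$-recursive approximation from Lemma 9(a). For $L\in\mathcal L$ and a position $h$ correct for $L$, consider the triples $(\sigma,j,v)$ such that

(i) $\mathrm{content}(\sigma)\subseteq L\subseteq W_j$; and

(ii) $P(h,\tau)=v$ for all $\tau\supseteq\sigma$ with content in $W_j$.

Such a triple exists by Proposition 2(a), with $W_j=L$. In any such triple, $v$ is the right answer. With oracle $K$, condition (i) can be decided in the limit from a text for $L$. Condition (ii) is decidable from $A'$, hence from $K'$, and hence in the limit from $K$. Searching for the least triple shows that the answers are $K$-approximable.

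By Lemma 9(b), some $K$-recursive $\mathbf M$ $\mathbf{Bc}^*$-identifies $\mathcal L$ from text. Let $\mathbf M_s$ be a recursive approximation to $\mathbf M$. As in the proof of [12, Theorem 57], output on $\sigma$ a grammar for $\bigcup_sW_{\mathbf M_s(\sigma),s}$. This is a finite variant of $W_{\mathbf M(\sigma)}$, so $\mathcal L\in\mathbf{TxtBc}^*$.

We turn to the second statement. If $K\le_T A$, use Theorem 19. So suppose $A'\not\le_T K'$. For $n\in A'$, let $s_n$ be the step at which $n$ appears in a fixed $A$-recursive enumeration of $A'$. Let
$$\mathcal L=\{\mathrm{CYL}_n\mid n\notin A'\}\cup\bigcup_{n\in A'}\{F\subseteq\mathrm{CYL}_n\mid F\text{ is finite, nonempty, and has no grammar}<s_n\}.$$

The learner reads $n$ from the text and asks a subset or equivalence query about $\mathrm{CYL}_n$. It then conjectures $\mathrm{CYL}_n$ or the content seen so far, according to the answer. The teacher reads $n$ from $W_e$ and says "no" iff $n$ appears in $A'$ within $e$ steps. This is right by the definition of $\mathcal L$.

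Suppose a recursive $\mathbf M$ $\mathbf{Bc}^*$-identifies $\mathcal L$ from text. With $\sigma$ and $\tau$ ranging over sequences with content in $\mathrm{CYL}_n$, we have
$$n\notin A'\iff(\exists\sigma)(\forall\tau\supseteq\sigma)[W_{\mathbf M(\tau)}\text{ is infinite}].$$
The implication from left to right follows from Proposition 2(b). If $n\in A'$, then only finitely many languages have a grammar below $s_n$. So every $\sigma$ extends to a text for a finite member of $\mathcal L$ inside $\mathrm{CYL}_n$, and the right side fails.

Thus $A'$ is $\Pi^0_3$. Both $A$ and $\overline A$ are many-one reducible to $A'$, so $A$ is $\Delta^0_3$, that is, $A\le_T K'$. Then $A'$ is r.e. in $K'$, and so it is also $\Sigma^0_3$. Hence $A'\le_T K'$, a contradiction. □

## 8. Conclusion

We have determined which oracles make a teacher who holds only a grammar useful, for every criterion $\mathbf{Ex}^a$ and $\mathbf{Bc}^a$ and every query mode considered here. An algorithm is never enough. For $\mathbf I\ne\mathbf{Bc}^*$, any oracle that helps at all supports infinite hierarchies of subset and superset queries. The r.e. oracles illustrate the picture. A nonrecursive incomplete one supports these hierarchies, yet it is useless for $\mathbf{Bc}^*$-learning and for **Ex**-learning of indexed families. A complete one helps in both settings, but still cannot teach $\mathbf{FINITE}\cup\{N\}$.

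Two questions remain open. We do not know for which pairs of oracles $\mathbf Q^*_A\mathbf{Ex}\subseteq\mathbf Q^*_B\mathbf{Ex}$ holds, or how this ordering compares with the degrees of inferability [7]. Also, Theorem 22 settles the case of indexed families only for oracles below $K$.
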